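\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Approximate $\ell_p$ Chamfer Distance in Linear Time\\
via Planar Projections and Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given sets $A,B$ of $n$ points in $\R^d$, the $\ell_p$ Chamfer distance adds up
the distances from the points of $A$ to their nearest neighbors in $B$. Feng and
Woodruff recently gave $(1+\eps)$-approximation algorithms that take time
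$\OO(nd(\log\log n+\log(1/\eps))/\eps^2)$ for $p=2$, and time
$\OO(nd\cdot\poly(\log\log n,\log(1/\eps))/\eps^2)$ for $1<p<2$ in high
dimension. We give a short, self-contained proof of a stronger statement: a single
algorithm takes time $\OO(nd/\eps^2)$ for every $p\in[1,2]$ and every $d$. It sorts
three random planar projections of the input. It then repeatedly draws a point of
$A$ and a radius, and scans the sorted lists until it meets a point of $B$ within
that radius. The proof needs no norm-preserving embedding, no fast matrix
multiplication, and no earlier Chamfer algorithm.
\end{abstract}

\section{Introduction}

The Chamfer distance is a standard way to compare two point clouds without matching
them one to one. For nonempty $A,B\subset\R^d$ with at most $n$ points each, it is
\[
\CH_p(A,B):=\sum_{a\in A}\opt_a,\qquad\text{where}\quad
\opt_a:=\min_{b\in B}\|a-b\|_p .
\]
It is used as a training loss for shape reconstruction \cite{FSG17} and, in a
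weighted form, as a distance between documents \cite{KSKW15}. Evaluating the
definition takes $\OO(n^2d)$ time, which is too slow for large inputs.

Bakshi, Indyk, Jayaram, Silwal and Waingarten \cite{BIJ23} showed that near-linear
time suffices for a $(1+\eps)$-approximation when $p\in\{1,2\}$. They compute crude
upper bounds on all the values $\opt_a$ and use them for importance sampling. For
$p=1$, Feng and Indyk \cite{FI25} lowered the overhead from $\log n$ to
$\log\log n$. Their algorithm builds high-dimensional quadtrees by word-parallel
matrix transposition, refines a sample of the crude bounds in a tournament, and
finishes with rejection sampling. Feng and Woodruff \cite{FW26} then treated
$1<p\le2$. For $p<2$ they reduce to \cite{FI25} through a lopsided embedding into
$\ell_1$, applied by fast rectangular matrix multiplication. For $p=2$ they combine
a Toeplitz Johnson--Lindenstrauss transform with a new analysis of the quadtrees.
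Both proofs thus contain the algorithm of \cite{FI25} and add a fast embedding to
it. We know of no other proof of these bounds.

\subsection{Our Contributions}

We prove the two main results of \cite{FW26}, their Theorems 3.4 and 4.4, by one
direct argument. It also removes the assumption on $d$ and the $\log\log n$
overhead, whose removal is posed as a question in \cite{FW26}. For constant $\eps$
the running time is linear in the input size. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Time to compute a $(1+\eps)$-approximation of the $\ell_p$ Chamfer distance.}
\label{tab}
\resizebox{\textwidth}{!}{%
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference} & \textbf{Norm} & \textbf{Dimension} & \textbf{Time}\\
\midrule
\cite{BIJ23} & $p\in\{1,2\}$ & any & $\OO(nd\log(n)/\eps^2)$\\
\cite{FI25} & $p=1$ & any & $\OO(nd(\log\log n+\log(1/\eps))/\eps^2)$\\
\cite{FW26} & constant $p\in(1,2)$ & $d\ge\poly(\log n,1/\eps)$ &
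  $\OO(nd\cdot\poly(\log\log n,\log(1/\eps))/\eps^2)$\\
\cite{FW26} & $p=2$ & any & $\OO(nd(\log\log n+\log(1/\eps))/\eps^2)$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & all $p\in[1,2]$ & any & $\OO(nd/\eps^2)$\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{General Case ($1\le p\le2$).} In the earlier algorithms, each sampled point
is compared with all of $B$. Only a few samples are then affordable, so the crude
bounds must be accurate to a polylogarithmic factor. This requirement is the source
of most of the machinery. We instead draw a radius $\rho$ along with the point $a$
and ask only whether $\opt_a>\rho$. One point of $B$ within distance $\rho$ settles
the question, so most samples are cheap if $B$ is scanned in a reasonable order. It
is enough that the first $\OO(m)$ points scanned contain an
$\OO(\sqrt{n/m})$-approximate nearest neighbor in expectation, because
\[
\sum_{m=1}^n\sqrt{n/m}\le2n .
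\]
A guarantee this weak is already provided by random projections to the plane.

\textbf{Relation to Earlier Techniques.} Our orders are the LSB-trees of Tao, Yi,
Sheng and Kalnis \cite{TYSK09}, which rest on the $p$-stable hashing of
\cite{DIIM04}, with only two projections per tree. Making up for a very low target
dimension by checking more candidates is the idea of \cite{SWQ14,AEP14}. Sampling
in proportion to crude upper bounds is from \cite{BIJ23}, whose experiments also
examine a fixed window of candidates. From \cite{FI25} we take the use of rejection
sampling, and of several independent trees to make an expectation converge.
Breaking off a scan early, also along a Z-order, is a known practical method for the
Hausdorff distance \cite{TH15,ZZCH18}. Deciding a rejection test from successively
tighter bounds \cite{Dev86} and sampling until a fixed number of successes
\cite{DKLR00} are classical. What we add is the observation that, with a random
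radius, the cost of early stopping is the sum of the approximation factors over all
window sizes, and that this sum is $\OO(n)$ for planar projections.

\textbf{Extensions.} Section~\ref{sec:ext} covers coordinates with many bits, and
the regime of small $\eps$ and large $d$. The proof of Theorem~\ref{thm:main} does
not depend on it.

\section{Preliminaries}

\subsection{Model of Computation}

We use the word RAM setting of \cite{FI25}, on which \cite{FW26} builds.
Coordinates lie in $\{0,\dots,U\}$ with $U=\poly(nd)$, and words have
$\Theta(\log(nd))$ bits. Points may repeat. As in \cite{FW26}, we treat random
variables and norms as real numbers. Drawing a uniform or $p$-stable variable costs
$\OO(1)$, and evaluating an inner product or an $\ell_p$ distance costs $\OO(d)$.
Appendix~\ref{app:facts} checks that $\OO(\log(nd))$ bits of each such number
suffice. No hidden constant depends on $p$.

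\subsection{Stable Distributions}

For $p\in[1,2]$, a \emph{$p$-stable variable} $X$ has characteristic function
$e^{-|\theta|^p}$. A \emph{$p$-stable vector} has independent $p$-stable entries.
We need the following textbook properties, derived in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:stable}
If $g$ is a $p$-stable vector and $v\in\R^d$, then $\langle g,v\rangle$ is
distributed as $\|v\|_pX$. For all $u>0$ we have $\Pr[|X|\le u]\le u$ and
$\Pr[|X|>u]\le2/u$. Also, $\E\sqrt{|X|}\le3$.
\end{fact}

\subsection{The Z-Order}

For a power of two $s\ge1$, a \emph{dyadic square} of side $s$ is a set
$[is,(i+1)s)\times[js,(j+1)s)$ with $i,j\in\mathbb Z$. The \emph{Z-order} sorts
points of $[0,2^T)^2$ by the key that interleaves the $T$-bit integer parts of their
two coordinates, with ties broken arbitrarily.

\begin{fact}\label{fact:z}
The points in any dyadic square are consecutive in the Z-order. If
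$T=\OO(\log(nd))$, then $2n$ points can be put in Z-order in time $\OO(nd)$.
\end{fact}

Indeed, a dyadic square corresponds to a prefix of the key. Each key is computed by
$\OO(1)$ lookups in a table of size $\OO(\sqrt{nd})$, and radix sort in base $nd$
takes $\OO(1)$ passes.

\section{The General Case ($1\le p\le2$)}\label{sec:main}

Points of $A$ that belong to $B$ contribute nothing. We delete them from $A$ by
hashing, in expected time $\OO(nd)$, and output $0$ if no point remains. From now on
$\opt_a\ge1$ for all $a\in A$. We abbreviate $\CH_p(A,B)$ to $\CH$.

\subsection{Scanning Random Planar Projections}

Let $\Delta$ be the least power of two with $\Delta\ge dU$, so that all distances
are at most $\Delta$. Draw independent $p$-stable vectors $g_1,g_2$ and independent
uniform shifts $z_1,z_2\in[0,\Delta)$, and set
\[
f(x):=\bigl(\langle g_1,x\rangle+z_1,\ \langle g_2,x\rangle+z_2\bigr).
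\]
A \emph{projected order} lists $A\cup B$ in the Z-order of the images $f(x)$, after
a common multiple of $\Delta$ is added to make their coordinates nonnegative. For a
power of two $s\in[1,\Delta]$, we say that $x$ and $y$ \emph{collide at scale $s$}
if $f(x)$ and $f(y)$ lie in the same dyadic square of side $s$. By
Fact~\ref{fact:z}, the points that collide with a given point at scale $s$ are
consecutive in the list.

\begin{lemma}\label{lem:collide}
If $\|x-y\|_p=r>0$, then $x$ and $y$ collide at scale $s$ with probability at least
$1-6\sqrt{r/s}$ and at most $(s/r)^2$.
\end{lemma}

\begin{proof}
The two coordinates of $f(x)-f(y)$ are independent copies of $rX$. A randomly
shifted grid of spacing $s$ separates two numbers at distance $\ell$ with
probability $\min(1,\ell/s)\le\sqrt{\ell/s}$. So $x$ and $y$ fail to collide with
probability at most $2\,\E\sqrt{r|X|/s}\le6\sqrt{r/s}$. A collision requires both
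coordinates to differ by less than $s$, which has probability
$\Pr[|X|<s/r]^2\le(s/r)^2$.
\end{proof}

Take three independent projected orders. For $a\in A$ and $1\le m\le n$, the
\emph{$m$-window} of $a$ in an order consists of the last $m$ points of $B$ before
$a$ and the first $m$ points of $B$ after $a$, or as many as exist. Let $D_m(a)$ be
the smallest $\ell_p$ distance from $a$ to a point in one of its three $m$-windows.
Then
\[
D_1(a)\ge D_2(a)\ge\dots\ge D_n(a)=\opt_a .
\]

\begin{lemma}\label{lem:window}
For all $a\in A$ and $1\le m\le n$, we have
$\E[D_m(a)]=\OO(\sqrt{n/m})\cdot\opt_a$.
\end{lemma}

\begin{proof}
Let $b^*$ be a nearest neighbor of $a$ in $B$, and let $r=\opt_a\ge1$. Fix
$\lambda\ge1$ and put $R=\lambda^5\sqrt{n/m}\cdot r$. We claim that
\begin{equation}\label{eq:tail}
\Pr[D_m(a)>R]\le(10/\lambda^2)^3 .
\end{equation}
The probability is zero if $R\ge\Delta$. Otherwise let $s$ be the power of two in
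$[\lambda^4r,2\lambda^4r)$, which lies in $[1,\Delta]$. Call $b\in B$ \emph{far} if
$\|a-b\|_p>R$. Note that $b^*$ is not far. In a single order, consider two bad
events.
\begin{enumerate}
\item The points $a$ and $b^*$ do not collide at scale $s$. By
Lemma~\ref{lem:collide}, this has probability at most $6\sqrt{r/s}\le6/\lambda^2$.
\item At least $m$ far points collide with $a$ at scale $s$. By
Lemma~\ref{lem:collide}, their expected number is at most
$n(s/R)^2\le4m/\lambda^2$. So this has probability at most $4/\lambda^2$.
\end{enumerate}
Suppose neither occurs, and walk along the list from $a$ to $b^*$. Every point on
the way collides with $a$, so fewer than $m$ of them are far. The first point of $B$
on the walk that is not far therefore lies in the $m$-window. Hence $D_m(a)>R$
requires a bad event in each of the three independent orders, which proves
\eqref{eq:tail}. Substituting $u=\lambda^5$ and integrating the tail gives
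\[
\frac{\E[D_m(a)]}{\sqrt{n/m}\cdot r}\le1+\int_1^\infty1000\,u^{-6/5}\,du=\OO(1).
\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Write $S_m:=\sum_{a\in A}D_m(a)$. Then $S_n=\CH$, and Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:S}
\E[S_m]=\OO(\sqrt{n/m})\cdot\CH .
\end{equation}
The algorithm builds the three orders and computes $D_1(a)$ for every $a\in A$. It
then runs independent copies of the following \emph{trial}.
\begin{enumerate}
\item Draw $a\in A$ with probability $D_1(a)/S_1$, and draw $\rho$ uniformly from
$[0,D_1(a))$.
\item In rounds $m=2,\dots,n$, obtain $D_m(a)$ from $D_{m-1}(a)$ by evaluating at
most six new distances. Stop and \emph{reject} as soon as $D_m(a)\le\rho$.
\item If no round rejects, \emph{accept}.
\end{enumerate}
It stops when $K=\lceil200/\eps^2\rceil$ trials have accepted. If this takes $N$
trials, it outputs $KS_1/N$.

\begin{theorem}[Linear-Time $\ell_p$ Chamfer Distance]\label{thm:main}
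Let $p\in[1,2]$ and $\eps\in(0,1/2)$, and let $A,B$ be sets of at most $n$ points in
any dimension $d$. In time $\OO(nd/\eps^2)$ one can compute a number that lies in
$(1\pm\eps)\,\CH_p(A,B)$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Fix the three orders for now. Since $D_m(a)$ is nonincreasing in $m$, a trial is
still unrejected after round $m$ exactly when $\rho<D_m(a)$. This has probability
\begin{equation}\label{eq:alive}
\sum_{a\in A}\frac{D_1(a)}{S_1}\cdot\frac{D_m(a)}{D_1(a)}=\frac{S_m}{S_1}.
\end{equation}
In particular, a trial accepts with probability $q=\CH/S_1$.

\textbf{Runtime:} Building the orders takes time $\OO(nd)$ by Fact~\ref{fact:z}. We
store each order as an array of the points of $B$, and record where each $a\in A$
falls in it. In $\OO(nd)$ further time we compute the values $D_1(a)$ and their
prefix sums. A trial then spends $\OO(\log n)$ time to draw $a$ by binary search,
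and $\OO(d)$ time per round. By \eqref{eq:alive}, its expected number of rounds is
$\sum_{m<n}S_m/S_1$. Since $\E[N]=K/q=KS_1/\CH$, Wald's identity bounds the expected
cost of all trials by
\[
\frac{KS_1}{\CH}\cdot\OO\Bigl(\log n+d\sum_{m<n}\frac{S_m}{S_1}\Bigr)
=\OO(K)\cdot\Bigl(\frac{S_1}{\CH}\log n+d\sum_{m<n}\frac{S_m}{\CH}\Bigr).
\]
Now average over the orders. By \eqref{eq:S}, the result is
\[
\OO(K)\cdot\Bigl(\sqrt n\log n+d\sum_{m<n}\sqrt{n/m}\Bigr)=\OO(nd/\eps^2).
\]
To get a worst-case bound, abort once the total time exceeds $50$ times this bound
on its expectation. By Markov's inequality this happens with probability at most
$0.02$.

\textbf{Correctness:} For any fixed orders, and without the abort, $N$ is a sum of
$K$ independent geometric variables with parameter $q$. So $qN/K$ has mean $1$ and
variance at most $1/K$. By Chebyshev's inequality, $|qN/K-1|\le\eps/2$ except with
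probability $4/(K\eps^2)\le0.02$. In that case the output satisfies
\[
\frac{KS_1}{N}=\frac{\CH}{qN/K}\in(1\pm\eps)\,\CH .
\]
The total failure probability is at most $0.04$.
\end{proof}

\begin{remark}\label{rem:median}
The median of $\OO(\log(1/\delta))$ independent runs fails with probability at most
$\delta$.
\end{remark}

\section{Extensions}\label{sec:ext}

We record two supplements, so that every running time for $\CH_p$ in \cite{FW26} is
recovered in all parameter ranges. Their proofs are in Appendix~\ref{app:ext}.

\subsection{Coordinates with Many Bits}

As in \cite{BIJ23,FI25}, the bound on the coordinates can be removed by
preprocessing. The cost is that of $d+1$ integer sorts, which is within both bounds
of \cite{FW26} in Table~\ref{tab}.

\begin{theorem}\label{thm:bits}
Suppose the coordinates are arbitrary $w$-bit integers, on a word RAM with any word
size $w\ge\log(nd)$. Then Theorem~\ref{thm:main} holds with running time
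$\OO(nd\log\log n+nd/\eps^2)$.
\end{theorem}

\subsection{Small $\eps$ in High Dimension}

On the way to their bound for $1<p<2$, Feng and Woodruff prove a reduction to
$\ell_1$ \cite[Theorem 3.2]{FW26}. For some $k=\poly(\log n,1/\eps)$ and $d\ge k$,
it takes time $\OO(nd\cdot\poly\log k)$ plus one $\ell_1$ Chamfer computation in
$\R^k$. Here $1/\eps^2$ does not multiply $d$. Our trials give this too.

\begin{theorem}\label{thm:high}
Theorem~\ref{thm:main} also holds with running time
$\OO(nd\log(1/\eps))+n\cdot\poly(1/\eps)$.
\end{theorem}

For a suitable $k=\poly(\log n,1/\eps)$ and all $d\ge k$, this is $\OO(nd\log k)$,
even after adding the preprocessing of Theorem~\ref{thm:bits}.

\section{Conclusion}

Three sorted planar projections and a rejection test that stops early approximate
the $\ell_p$ Chamfer distance in time $\OO(nd/\eps^2)$ for all $p\in[1,2]$. This
gives one elementary proof of the main theorems of \cite{FI25} and \cite{FW26}. For
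constant $\eps$ it meets the $\Omega(nd)$ cost of reading the input.

The argument has some limitations. It uses stable distributions, so it does not
apply to $p>2$. We have not optimized the constants or run experiments, and we do
not address the separate MaxSim and streaming results of \cite{FW26}.

\appendix

\section{Proof of Fact~\ref{fact:stable}, and Numerical Precision}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:stable}]
The first claim follows by multiplying characteristic functions. By Fourier
inversion, the density of $X$ is at most
$\frac1{2\pi}\int e^{-|\theta|^p}d\theta=\Gamma(1+1/p)/\pi<1/2$. This gives
$\Pr[|X|\le u]\le u$. For $0<h\le1$, the truncation inequality for characteristic
functions \cite[Section 3.3]{Dur19} gives
\[
\Pr[|X|>2/h]\le\frac1h\int_{-h}^h\bigl(1-e^{-|\theta|^p}\bigr)d\theta
\le\frac1h\int_{-h}^h|\theta|\,d\theta=h .
\]
This is the tail bound for $u\ge2$, and the bound is trivial for $u<2$. Finally,
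$\E\sqrt{|X|}\le\int_0^\infty\min(1,2/y^2)\,dy=2\sqrt2<3$.
\end{proof}

\textbf{Precision.} We may assume $\eps\ge n^{-1/2}$, since otherwise brute force
takes time $\OO(nd/\eps^2)$. With probability $0.995$, all $6d$ stable entries are
at most $2400d$ in absolute value. The images then have $\OO(\log(nd))$-bit integer
parts, as Fact~\ref{fact:z} requires; otherwise we abort. Keeping $\beta$ fractional
bits of the entries and shifts moves each coordinate of an image by at most
$2^{-\beta}(dU+1)$. There are at most $12n$ such coordinates, and each has a uniform
fractional part. So for a suitable $\beta=\OO(\log(nd))$, with probability $0.995$
no integer part changes and the orders are exactly the ideal ones. This adds $0.01$
to the failure probability $0.04$ in the proof of Theorem~\ref{thm:main}.

Distances between $A$ and $B$ are at least $1$, so computing them to $\beta$
fractional bits changes every $S_m$ by a factor within $1\pm\eps/4$. The proof of
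Theorem~\ref{thm:main} applies to the rounded values, and we run it with accuracy
$\eps/4$. Only the first $\beta$ fractional bits of $\rho$ then affect a trial.

\section{Delayed Proofs from Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Again assume $\eps\ge n^{-1/2}$. We use that $\OO(n)$ integers of $\OO(1)$ words
each can be sorted in time $\OO(n\log\log n)$ \cite{Han04}.

\textbf{Step 1. A rough estimate.} Let $M=100n^2$ and draw $g$ uniformly from
$\{1,\dots,M\}^d$. Given $v\ne0$, choose $i$ with $|v_i|=\|v\|_\infty$. Once the
other entries of $g$ are fixed, at most one value of $g_i$ gives
$|\langle g,v\rangle|<\|v\|_\infty/2$. So with probability $0.99$, every $v=a-b$
with $a\in A$ and $b\in B$ satisfies
$\|v\|_p/(2d)\le|\langle g,v\rangle|\le Md\|v\|_p$. One sort computes
$L:=2d\sum_a\min_b|\langle g,a-b\rangle|$, and $\CH\le L\le2Md^2\,\CH$. If $L=0$,
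output $0$.

\textbf{Step 2. Closing gaps.} In each coordinate, sort the values and shorten to
$L$ every gap between consecutive values that exceeds $L$. Distances of at most $L$
are unchanged, and all other distances remain at least $L$. Since $\opt_a\le L$,
every $\opt_a$ is preserved. After a translation, all coordinates lie in $[0,2nL]$.

\textbf{Step 3. Rounding.} Round the coordinates down to multiples of
$\gamma=\eps L/(8Mnd^3)$. This changes $\CH$ by at most $nd\gamma\le\eps\CH/4$. In
units of $\gamma$, the coordinates are integers bounded by
$16Mn^2d^3/\eps=\poly(nd)$. Apply Theorem~\ref{thm:main} with accuracy $\eps/4$.
The total failure probability is at most $0.06$.
\end{proof}

For Theorem~\ref{thm:high} we interrupt the trials and finish the few surviving ones
together, using the following lemma.

\begin{lemma}\label{lem:batch}
Given $t$ points of $A$, in time $\OO(nd\log(t/\eps))+n\cdot\poly(t/\eps)$ one can
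compute a number $r_a$ for each of them so that, with probability $0.99$, all
satisfy $\opt_a\le r_a\le(1+\eps)\opt_a$.
\end{lemma}

\begin{proof}
Let $\eta=\eps/(1000t^2)$. Split the coordinates into $J=\lceil\eta^{-4}\rceil$
blocks of size at most $\lceil d/J\rceil$. For each block, draw $\OO(\log(1/\eta))$
$p$-stable vectors and store their inner products with that block of every point.
This takes time $\OO(n(d+J)\log(1/\eta))$.

Consider $v=a-b\neq0$, with blocks $v_1,\dots,v_J$. Let $y_j$ be the median absolute
value of the projections of $v_j$, obtained by subtracting stored values. By
Fact~\ref{fact:stable}, a Chernoff bound and a union bound, with probability
$1-\eta/2$ we have $\|v_j\|_p/4\le y_j\le8\|v_j\|_p$ for all $j$. Assume this, and
draw a block $j$ with probability $\pi_j$ proportional to $y_j^p$. The variable
$\|v_j\|_p^p/\pi_j$ has mean $\|v\|_p^p$ and is at most $32^2\|v\|_p^p$. By
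Chebyshev's inequality, the average of $\OO(\eta^{-3})$ copies is within a factor
$1\pm\eta$ of its mean with probability $1-\eta/2$. Thus in time
$\OO(\eta d)+\poly(1/\eta)$ we get an estimate of $\|a-b\|_p$ that is
\emph{accurate}, meaning within a factor $1\pm\eta$, with probability $1-\eta$.

For each given $a$, estimate its distances to all of $B$. Select the
$\lceil n/t\rceil$ points with the smallest estimates (all of $B$ if it is smaller),
and let $r_a$ be the least true distance from $a$ to one of them. Over all $t$
points this costs $\OO(nd)+n\cdot\poly(t/\eps)$. By Markov's inequality, except with
probability $\eta t+\eta$, fewer than $n/t$ of the estimates for $a$ are inaccurate
and the estimate for its nearest neighbor $b^*$ is accurate. Then some selected
point has an accurate estimate no larger than that of $b^*$. Hence
$r_a\le\frac{1+\eta}{1-\eta}\opt_a\le(1+\eps)\opt_a$. A union bound over the $t$
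points finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
If $n<\eps^{-4}$, apply Lemma~\ref{lem:batch} to all of $A$ and output $\sum_ar_a$.
Otherwise, use Theorem~\ref{thm:main} and Remark~\ref{rem:median} to find
$L\in[\CH/2,2\CH]$ with probability $0.99$, in time $\OO(nd)$. Build fresh orders
and run exactly $N=\lceil200S_1/(\eps^2L)\rceil$ trials, interrupting each after
round $m=\lceil\eps^4n\rceil$. Since $S_1\ge\CH$, we have
$N/S_1=\OO(1/(\eps^2\CH))$. By \eqref{eq:S} and \eqref{eq:alive}, the trials take
expected time
\[
\OO\bigl((\sqrt n\log n+d\sqrt{nm})/\eps^2\bigr)=\OO(n/\eps^2+nd),
\]
and the expected number left unrejected is $\OO(\sqrt{n/m}/\eps^2)=\OO(\eps^{-4})$.
Abort if either quantity exceeds $100$ times its bound. Apply Lemma~\ref{lem:batch}
to the distinct points of the unrejected trials. Let $Y$ count the unrejected trials
$(a,\rho)$ with $\rho<r_a$, and output $YS_1/N$.

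Among all $N$ trials, let $Y_0$ count those with $\rho<\opt_a$, and let $Y_1$ count
those with $\opt_a\le\rho<(1+\eps)\opt_a$. Trials of the first kind are never
rejected, so $Y_0\le Y\le Y_0+Y_1$ when the lemma succeeds. Given the orders, $Y_0$
is binomial with mean $\mu=N\cdot\CH/S_1\ge100/\eps^2$, and $\E[Y_1]\le\eps\mu$. By
the inequalities of Chebyshev and Markov, $|Y_0-\mu|\le\eps\mu$ and
$Y_1\le100\eps\mu$ both hold with probability $0.98$. So the output lies in
$(1\pm101\eps)\CH$ with probability at least $0.94$ overall. Rescaling $\eps$
completes the proof.
\end{proof}

\end{document}
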